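\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,adjustbox}
\usepackage[font=small]{caption}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
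\allowdisplaybreaks

\title{A Gaussian reduction for fixed-design linear models with exchangeable errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent permutation methods test one hypothesis in a linear model with a finite-sample guarantee, for any fixed design and any exchangeable errors. The exact guarantees of fixed-X knockoffs, simultaneous intervals and selective inference rest instead on Gaussian errors. We transfer all such guarantees by a single construction, called GREX. Given an integer $K$, it down-weights at most $(p+1)K^2$ rows of the $n\times p$ design. It then either abstains or returns a synthetic response from an approximately Gaussian linear model with the same coefficients. For every design and every exchangeable error law, any error rate in $[0,1]$ that is controlled under normal theory remains controlled, up to an additive term $Cne^{-cK}$.

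Suppose further that $p\log^2n=o(n)$ and that the errors are i.i.d.\ from an unknown law with a finite moment of some positive order. Then, with suitable tuning and uniformly over all designs, the probability of abstaining vanishes, only $o(n)$ rows are down-weighted, and the synthetic noise variance converges to the inverse Fisher information. No row needs down-weighting if the largest leverage is $o(1/\log^2n)$. We also show that no method can achieve this when $n$ is of order $p\log p$, even for a known error law. The results are theoretical, and our constants are large.
\end{abstract}

\section{Introduction}

We observe responses from the linear model
\begin{equation}
\label{eq:model}
y_i=x_i^\top\beta+\eps_i,\qquad i=1,\ldots,n,
\end{equation}
where the rows $x_i\in\real^p$ of the design $X$ are fixed and any intercept is absorbed into the errors. When the errors are Gaussian, a large collection of exact methods is available. Besides the t-test and F-test, it includes simultaneous confidence intervals, false discovery rate (FDR) control by knockoffs \citep{barber2015} or conditional calibration \citep{fithian2022}, and inference after selection by the Lasso \citep{lee2016}. We ask how much of this collection survives when normality is replaced by the following assumption.

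\begin{assumption}
\label{ass:exch}
The law of $(\eps_1,\ldots,\eps_n)$ is invariant under permutations of the indices.
\end{assumption}

For a single hypothesis, much is known. The cyclic permutation test (CPT) of \citet{lei2021} and the residual permutation test (RPT) of \citet{wen2025} have level $\alpha$ for every design. The permutation-augmented test (PALMRT) of \citet{guan2024} has level $2\alpha$ and can produce the very small p-values that multiple testing requires. It has since been extended to robust statistics \citep{hilbert2025} and to permutations adapted to the design \citep{wang2025,li2026}. These tests remove the nuisance coefficients by linear constraints or projections that change with the hypothesis, so their theory does not give the joint law of statistics across coefficients. \citet{guan2024} ends by contrasting PALMRT with knockoffs: the former gives individual p-values under exchangeability, while the latter controls the FDR across all coefficients but needs Gaussian noise.

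One could try to close this gap by normal approximation. However, the central limit theorem for a whole $p$-dimensional sum generally requires $p^2=o(n)$ and moment conditions \citep{portnoy1986}. Normal calibration can fail in multiple testing \citep{liu2014}, and even the F-test can be sensitive to departures from its assumptions \citep{xia2026}. A second route is to transform the data into a Gaussian experiment, in the sense of \citet{lecam1964}. This is the literature closest to our work. \citet{grama2002} obtain asymptotic equivalence for a known error density and a regression function of smoothness above $1/2$. \citet{lou2024} give non-asymptotic entrywise reductions from specific known laws, such as the Laplace law. Their error decays exponentially in the target variance, so handling $n$ entries calls for a variance that grows with $\log n$.

In this paper we construct GREX, a Gaussian Reduction under EXchangeability. From $(X,y)$ it produces a centered and weighted design $\bar X$, a noise level $\tau$ and a synthetic response $\tilde y$, or else it abstains. We prove three results.
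\begin{itemize}
\item For every design and every exchangeable law, the law of $\tilde y$ is bounded above by $\cN(\bar X\beta,\tau^2I)$, up to an additive $\delta=Cne^{-cK}$. At most $(p+1)K^2$ rows have weight below one (Theorem \ref{thm:main}).
\item Let $p\log^2n=o(n)$, and let the errors be i.i.d.\ from an unknown $F$ with a finite moment of some positive order. Then, with suitable tuning and uniformly over designs, abstention becomes rare and $\tau^2\to1/I(F)$, where $I(F)$ is the Fisher information (Theorem \ref{thm:eff}).
\item The dimension condition cannot be relaxed to $p\log p=O(n)$ (Theorem \ref{thm:lower}).
\end{itemize}
The design is never assumed to be random or well conditioned, and all $p$ coefficients are treated jointly. Table \ref{tab:summary} places the result among existing guarantees.

\begin{table}
\caption{Finite-sample guarantees for fixed designs at nominal level $\alpha$. For existing methods, the last column gives the usual requirement for a non-trivial procedure. For GREX it gives the regime of Theorem \ref{thm:eff}; its error bound holds for all $n$ and $p$.}
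\label{tab:summary}
\begin{adjustbox}{width=\textwidth}
\begin{tabular}{|l|l|l|l|l|}
\hline
Method & Errors & Error rate & Worst case & Dimension\\\hline
Fixed-X knockoffs & Gaussian & FDR & $\le\alpha$ & $n\ge2p$\\\hline
CPT & exchangeable & type I error & $\le\alpha$ & $n/p>1/\alpha-1$\\\hline
RPT & exchangeable & type I error & $\le\alpha$ & $n>\max(2p,1/\alpha)$\\\hline
PALMRT & exchangeable & type I error & $\le2\alpha$ & $n>2p$\\\hline
GREX + any normal-theory method & exchangeable & any loss in $[0,1]$ & $\le\alpha+\delta$ & $p\log^2n=o(n)$\\\hline
\end{tabular}
\end{adjustbox}
\end{table}

\section{Gaussian reduction under exchangeability}

The procedure has two integer parameters, a block size $M\ge4$ and a number of batches $K\ge2$. Throughout, $c$ and $C$ are positive constants that depend only on $M$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $P=I-\one\one^\top/M$ for the centering matrix on $\real^M$.

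\subsection{Construction of GREX}

We begin with an estimate that is nearly Gaussian only because a huge amount of Gaussian noise has been added to it. We then use one batch of rows at a time to lower its variance while keeping it Gaussian.

\paragraph{Weights.} Influential rows are handled by the following result of \citet{cohen2015}. Appendix \ref{app:weights} contains a short proof.

\begin{lemma}
\label{lem:weights}
For every design there are weights $v_1,\ldots,v_n\in[0,1]$, at most $(p+1)K^2$ of them less than one, such that all leverages of the matrix with rows $v_i(1,x_i^\top)$ are at most $K^{-2}$.
\end{lemma}

Fix such weights, taking $v_i\equiv1$ if the leverages of $(\one,X)$ are already at most $K^{-2}$. Put $x_*=\sum v_i^2x_i/\sum v_i^2$, with $0/0=0$, and let $\bar X$ have rows $v_i(x_i-x_*)^\top$. Our target is the model
\begin{equation}
\label{eq:target}
\tilde y=\bar X\beta+\tau g,\qquad g\sim\cN(0,I_n).
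\end{equation}
It is the Gaussian linear model for the centered design in which row $i$ has variance $\tau^2/v_i^2$.

Let $r\le p$ be the rank of $\bar X$. Let $\Gamma\in\real^{n\times r}$, with rows $\gamma_i^\top$, have orthonormal columns spanning the column space of $\bar X$. Set $\theta=\Gamma^\top\bar X\beta$ and $\mu=x_*^\top\beta$. The column space of $\bar X$ lies in that of the matrix in Lemma \ref{lem:weights}, so
\begin{equation}
\label{eq:normalized}
v_iy_i=\gamma_i^\top\theta+v_i(\eps_i+\mu),\qquad |\gamma_i|\le\frac1K,\qquad\sum_i\gamma_i\gamma_i^\top=I,\qquad\sum_iv_i\gamma_i=0.
\end{equation}

\paragraph{Blocks and batches.} Order the rows uniformly at random and cut them into $J=\lfloor n/M\rfloor$ blocks $B_j$ of size $M$, ignoring the remainder. Assign each block independently and uniformly to one of $K$ batches. Let $\omega_j=\min_{i\in B_j}v_i$, and let $Z_j$ have rows $(\omega_j/v_i)\gamma_i^\top$ for $i\in B_j$. Then
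\[
Y_j:=\omega_jy_{B_j}=Z_j\theta+e_j,\qquad e_j=\omega_j(\eps_{B_j}+\mu\one),\qquad\|Z_j\|^2\le M/K^2,
\]
and each $e_j$ is exchangeable. The next condition involves only the design and the partition.

\begin{condition}
\label{cond:balance}
Every batch contains at least $n/(2K)$ rows with $v_i=1$, and its blocks satisfy
\[
\sum_jZ_j^\top Z_j\preceq\frac2KI,\qquad\sum_jZ_j^\top PZ_j\succeq\frac{1-2/M}{K}I.
\]
\end{condition}

\paragraph{A random mean and a signed variance.} Call $\Psi:\real^M\to\real^M$ a \emph{score map} if it commutes with permutations of the coordinates and extends holomorphically to a neighborhood of the set $\{\max_i|\operatorname{Im}w_i|\le1/2\}$, with $\max_i|\Psi_i|\le2$ on that set. Given $\Psi$ and $w\in\real^M$, we draw a vector $a$ and a symmetric matrix $V$ such that
\begin{equation}
\label{eq:mgf}
\bE\big[\exp(z^\top a+z^\top Vz/2)\mid w\big]=1+z^\top P\Psi(w+z)\qquad\text{for all small }z\in\real^M.
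\end{equation}
The left side looks like the moment generating function of a Gaussian mixture, but $V$ may have negative eigenvalues.

To draw $(a,V)$, let $D$ be the Jacobian of $\Psi$ at $w$, and put $a_0=P\Psi(w)$ and $V_0=PD+D^\top P-a_0a_0^\top$. These match the logarithm of the right side of \eqref{eq:mgf} to second order. Hence there is an expansion over multi-indices $\nu$ of total degree $|\nu|\ge3$,
\begin{equation}
\label{eq:R}
R(z):=\{1+z^\top P\Psi(w+z)\}\exp(-z^\top a_0-z^\top V_0z/2)=1+\sum_{|\nu|\ge3}c_\nu z^\nu .
\end{equation}
Set $\ell=2^{13}M^8$ and $q_\nu=|c_\nu|\ell^{-|\nu|}\prod_i(\nu_i+1)$. Proposition \ref{prop:block} shows that $q=\sum q_\nu\le1$. With probability $1-q$, return $(a,V)=(a_0,V_0)$. With probability $q_\nu$, draw $\xi\in[-1,1]^M$ from the density
\[
\Big\{1+\sign(c_\nu)\prod_i\frac{U_{\nu_i}(\xi_i)}{\nu_i+1}\Big\}\prod_i\frac2\pi\sqrt{1-\xi_i^2},
\]
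where $U_k$ is the Chebyshev polynomial of the second kind. In that case, draw independent standard exponentials $T_1,\ldots,T_M$ and return
\[
a=a_0+2\ell\,(\xi_1T_1,\ldots,\xi_MT_M)^\top,\qquad V=V_0-2\ell^2\diag(T_1,\ldots,T_M).
\]

\paragraph{One update.} Algorithm \ref{alg:update} takes $b\sim\cN(\theta,sI)$ and a fresh batch, and aims to return $b'\sim\cN(\theta,s'I)$. We write $Z$ for the matrix that stacks the $Z_j$ of the batch. The update is only used with
\begin{equation}
\label{eq:admissible}
3s/4\le s'\le s,\qquad s\le K\sigma^2/(100M),
\end{equation}
so the covariance in its first line is positive definite.

\begin{algorithm}
\caption{Update$(b,s,s',\sigma,\{\Psi_j\})$ on one batch}\label{alg:update}
\begin{algorithmic}[1]
\State Draw $\zeta\sim\cN(0,\sigma^2I-sZZ^\top)$ and set $w_j=(Y_j-Z_jb+\zeta_j)/\sigma$ for each block.
\State Draw $(a_j,V_j)$ from $(\Psi_j,w_j)$ as above, independently across blocks.
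\State Set $G=(s/\sigma)^2\sum_jZ_j^\top V_jZ_j-(s-s')I$. If $G\not\succeq0$, \textbf{abstain}.
\State \textbf{return} a draw $b'$ from $\cN\big(b+(s/\sigma)\sum_jZ_j^\top a_j,\ G\big)$.
\end{algorithmic}
\end{algorithm}

\paragraph{A coarse run.} On a first batch, regress the stacked $PY_j$ on the stacked $PZ_j$, obtaining an estimate $b^\circ$ and residual blocks $\hat e_j$. Abstain if $\sum_j|\hat e_j|>e^{K/M^2}$. Otherwise draw $b\sim\cN(b^\circ,sI)$ with $s=Ke^{4K/M^2}$. Write $t=K/s$ and $t'=K/s'$. While $t<100M^2$, apply Algorithm \ref{alg:update} to a fresh batch with
\begin{equation}
\label{eq:coarse}
\sigma^2=\max(100M/t,\,M),\qquad t'=t+\frac1{4\sigma^2},\qquad\Psi^\circ(w)_i=\frac1M\sum_k\sin(w_i-w_k),
\end{equation}
using $\Psi^\circ$ for every block. The value of $t$ is multiplied by $1+1/(400M)$ while $t\le100$, and afterwards grows by $1/(4M)$ per step. So a coarse run uses a deterministic number $K_0\le3200K/M+C$ of batches, and \eqref{eq:admissible} holds throughout.

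\paragraph{The full procedure.} List the real trigonometric polynomials with rational frequencies and coefficients as $\phi_1=0,\phi_2,\ldots$. Let $\mathcal D_M$ consist of those $\phi_k$, $k\le M$, that are bounded by $2\sqrt M$ on the strip $|\operatorname{Im}w|\le1$. For a real random variable $W$, define
\[
\cI(\phi;W)=2\,\bE\phi'(W)-\Var\phi(W).
\]
Algorithm \ref{alg:grex} learns a score from pilot rows by maximizing $\cI$, as in adaptive estimation \citep{bickel1982} and score matching \citep{hyvarinen2005}.

\begin{algorithm}
\caption{GREX$(y,X,M,K)$}\label{alg:grex}
\begin{algorithmic}[1]
\State Form weights, blocks and batches. If Condition \ref{cond:balance} fails or $2K_0+1>K$, \textbf{abstain}.
\State \emph{Pilot.} Do a coarse run on batches $1,\ldots,K_0$, with output $b^{\rm p}$. For the rows of batch $K_0+1$ with $v_i=1$, compute the residuals $y_i-\gamma_i^\top b^{\rm p}$ and their median $\hat\mu$.
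\State \emph{Tuning.} Let $\hat\eps$ be uniform on these residuals and let $g_0\sim\cN(0,1)$ be independent of it. For $\omega\in\{1,\omega_1,\ldots,\omega_J\}$, let $\phi^\omega$ maximize $\cI(\phi;\omega(\hat\eps-\hat\mu)+g_0/\sqrt M)$ over $\mathcal D_M$, with maximum $\hat\cI_\omega$. Set $\lambda=\{(1-2/M)\min_\omega\hat\cI_\omega-4/M\}_+$.
\State \emph{Main run.} Do a new coarse run on the next $K_0$ batches.
\State Continue it through the remaining batches using Algorithm \ref{alg:update} with $\sigma^2=1/M$, $t'=t+\lambda$ and $\Psi_j(w)_i=\sigma\phi^{\omega_j}(\sigma w_i-\omega_j\hat\mu)$.
\State With the final $(b,s)$, \textbf{return} $\tau=\sqrt s$ and $\tilde y=\Gamma b+\tau(I-\Gamma\Gamma^\top)g$, where $g\sim\cN(0,I_n)$.
\end{algorithmic}
\end{algorithm}

The maps in line 5 are score maps by the definition of $\mathcal D_M$. Cauchy's estimate gives $\lambda\le4\sqrt M$, and $t\ge100M^2$ there, so \eqref{eq:admissible} holds. The value of $\tau$ is already determined after line 3. We use this value even if the main run abstains, and we set $\tau=1$ if abstention occurs earlier.

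\subsection{An example separating normal theory from GREX}

For even $m$ and $n\ge mp$, let $X^{m,p}$ be a design whose $p$ columns have disjoint supports, each with $m/2$ entries equal to $1$ and $m/2$ equal to $-1$. It describes $p$ balanced two-group comparisons.

\begin{example}
Take $X^{m,p}$ with $m=p$ and $n=p^2$, and let $\beta=0$. Let the errors be i.i.d.\ and symmetric, with $\bP(|\eps_i|>x)=x^{-3}$ for $x\ge1$, and treat their variance $3$ as known. By L\'evy's inequality for symmetric sums, each z-statistic exceeds $2\sqrt{\log p}$ in absolute value with probability at least
\[
\tfrac12\bP\Big(\max_{i\le m}|\eps_i|>2\sqrt{3m\log p}\Big)\asymp p^{-1/2}(\log p)^{-3/2}.
\]
The $p$ statistics are independent. At any fixed level $\alpha$, the Bonferroni and Benjamini--Hochberg procedures therefore have FDR tending to one.

For GREX with $K=\lceil\log^2n\rceil$, all weights equal one for large $n$. By the results below, the same procedures applied to $\tilde y$ have FDR at most $\alpha+\delta$, with $\delta\to0$. For slowly growing $M$, the limiting synthetic variance is less than $3$.
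\end{example}

\section{Finite-sample error control}

Let $\mathcal O$ be the event that GREX does not abstain.

\begin{theorem}
\label{thm:main}
For every $M\ge4$ there are $c,C>0$ such that the following holds for all $n,p,K$, all designs, all $\beta$, and all errors satisfying Assumption \ref{ass:exch}. For every measurable $f:\real^n\times(0,\infty)\to[0,1]$,
\[
\bE\big[f(\tilde y,\tau);\mathcal O\big]\le\bE f(\bar X\beta+\tau g,\tau)+\delta,\qquad\delta=Cne^{-cK},
\]
where $g\sim\cN(0,I_n)$ is independent of $\tau$. Expectations are over the errors and the randomness of the algorithm.
\end{theorem}

Any prescribed $\delta$ is reached with $K$ of order $\log(n/\delta)$. A one-sided bound is all that error control needs, because upon abstention we can reject nothing and report the whole space as a confidence set.

\begin{corollary}
\label{cor:transfer}
Consider a loss with values in $[0,1]$ and a default decision whose loss is always zero. Suppose a procedure has expected loss at most $\alpha$ in model \eqref{eq:target}, for all $\beta$ and $\tau$. Apply it to the output of GREX, and take the default decision upon abstention. Under Assumption \ref{ass:exch}, the expected loss is at most $\alpha+\delta$.
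\end{corollary}

This follows by taking $f$ to be the loss, averaged over any randomness of the procedure. It covers familywise error, FDR, false coverage rate and the unconditional miscoverage of selective intervals. For instance, suppose that $\bar X$ has full column rank, $n\ge2p$ and $\delta<\alpha$. Then the knockoff+ filter applied to $(\bar X,\tilde y)$ at level $\alpha-\delta$ has FDR at most $\alpha$, for any valid knockoff statistic and every exchangeable law.

\begin{remark}
The construction builds on several earlier ideas. The quantity $z^\top P\Psi(w)$ is the average over permutations $\pi$ of $z^\top\Psi(w)-z^\top\Psi(w_\pi)$, a paired contrast between an original and a permuted statistic in the spirit of \citet{guan2024}. The noise $\zeta$ whitens a Gaussian vector, as in the account of knockoffs by \citet{li2021}. Deducting the variance of an update from the injected noise is familiar from stochastic gradient Langevin methods \citep{ahn2012}. Realizing an analytic function by sampling a term of its power series is a device from Bernoulli factories \citep{nacu2005}.
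\end{remark}

\begin{proof}[Proof sketch of Theorem \ref{thm:main}]
Take $\sigma=1$. If $b$ is Gaussian, then $w_j=e_j+N_j$ with independent standard Gaussian vectors $N_j$. So the perturbed residuals are exactly exchangeable within blocks, although $\theta$ has been estimated. The error of $b$ is a linear function of the $N_j$ plus an independent Gaussian vector. Exponential tilting shifts $N_j$ by $-z$, which cancels the shift on the right side of \eqref{eq:mgf}. What remains is a paired contrast, and it has mean zero. Each block therefore preserves the Gaussian moment generating function to all orders.

The matrices $V_j$ cannot be used as covariances one at a time, but only their pooled sum enters the algorithm. When this sum is positive definite, part of it can be withheld, and the variance decreases. A Lindeberg replacement argument turns the moment identity into a bound for all bounded $f$.
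\end{proof}

Section \ref{sec:proof} gives the complete proof.

\section{Efficiency and a limit on the dimension}

A procedure that always abstains would satisfy Theorem \ref{thm:main}. We now show that GREX rarely abstains and attains the best possible noise level. Write $I(F)=\int(f')^2/f$ if $F$ has an absolutely continuous density $f$, and $I(F)=\infty$ otherwise.

\begin{theorem}
\label{thm:eff}
Let $p=p_n\ge1$ and $K=K_n$ satisfy $K/\log n\to\infty$ and $pK^2/n\to0$. Such a $K$ exists whenever $p\log^2n=o(n)$. There is a sequence $M_n\to\infty$, depending only on $(p_n,K_n)$, for which GREX has the following properties.
\begin{enumerate}
\item[(i)] Only $o(n)$ weights differ from one, and $\delta\le n^{-M_n}$ for large $n$.
\item[(ii)] Let the errors be i.i.d.\ from a fixed $F$ with $\int|x|^\kappa dF<\infty$ for some $\kappa>0$. Then $\bP(\mathcal O)\to1$ and $\tau^2\to1/I(F)$ in probability, uniformly over all designs and all $\beta$.
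\end{enumerate}
\end{theorem}

If the largest leverage of $(\one,X)$ is $o(1/\log^2n)$, then $K$ can be chosen so that all weights equal one. In that case $\bar X$ is simply the centered design.

\begin{corollary}
\label{cor:tv}
In the setting of Theorem \ref{thm:eff}(ii), fix $\tau_0^2>1/I(F)$. On $\mathcal O\cap\{\tau\le\tau_0\}$, add independent $\cN(0,\tau_0^2-\tau^2)$ noise to each entry of $\tilde y$. Otherwise return any vector. The total variation distance between the result and $\cN(\bar X\beta,\tau_0^2I)$ tends to zero, uniformly over designs and $\beta$.
\end{corollary}

Indeed, Theorem \ref{thm:main} bounds this distance by $\delta+\bP(\mathcal O^c)+\bP(\tau>\tau_0)$. So power transfers along with error rates. For Gaussian errors, the increase in variance is arbitrarily small. For any other $F$ with positive finite variance, $1/I(F)<\Var(\eps_1)$, and the synthetic data are less noisy than the original data. Cauchy errors are also covered. A variance below $1/I(F)$ is impossible in general, by local asymptotic normality in the two-sample problem.

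The next theorem shows that a logarithmic factor in the dimension condition is unavoidable, and that some rows must be given up.

\begin{theorem}
\label{thm:lower}
Let the errors be i.i.d.\ with the known density $e^{-|x|}/2$, for which $I(F)=1$. For every $A>0$ there is $\tau_0>1$ with the following property. Take the design $X^{m,p}$ with $p\to\infty$ and $m\le A\log p$. Form $\bar X$ from any weights of which only $o(mp)$ differ from one. Then, for every sequence of randomized maps $y\mapsto\tilde y$,
\[
\sup_\beta\ d_{\rm TV}\big(\mathrm{Law}_\beta(\tilde y),\ \cN(\bar X\beta,\tau_0^2I)\big)\to1.
\]
\end{theorem}

With $n=mp$, this rules out the conclusion of Corollary \ref{cor:tv} when $n\le Ap\log p$. For larger $n$, it shows that an efficient reduction cannot always manage with $o(p\log p)$ down-weighted rows. GREX needs only slightly more than $p\log^2n$. Theorems \ref{thm:eff} and \ref{thm:lower} are proved in Appendix \ref{app:proofs}.

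\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

Fix a partition satisfying Condition \ref{cond:balance}. For measures of mass at most one, write $Q\le_\eta Q'$ if $\int f\,dQ\le\int f\,dQ'+\eta$ for every measurable $f$ with values in $[0,1]$. This relation is preserved when both sides pass through the same kernel of mass at most one. The \emph{output law} of a step is the law of its output, restricted to the event that it does not abstain.

We first establish the exact identity for one block.

\begin{proposition}
\label{prop:block}
For every score map, the pair $(a,V)$ is well defined and satisfies \eqref{eq:mgf} for $\max_i|z_i|\le1/(2\ell)$. Moreover,
\begin{equation}
\label{eq:Vbounds}
\bE[V\mid w]\succeq V_0-M^{-2}I,\qquad\bE\big[\|V-I\|\mid w\big]\le9M.
\end{equation}
Suppose $w=e+N$, where $e$ is exchangeable and $N\sim\cN(0,I_M)$ is independent of $e$. Put $d=a-N$, $W=V-I$ and $S=|d|+\|W\|$. Then, for the same $z$ and some $\Lambda\ge1$ depending only on $M$,
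\begin{equation}
\label{eq:null}
\bE\exp(z^\top d+z^\top Wz/2)=1,\qquad\bE e^{S/\Lambda}\le2.
\end{equation}
\end{proposition}

\begin{proof}
We have $|a_0|\le2\sqrt M$. Cauchy's estimate along each real unit direction gives $\|D\|\le4\sqrt M$. Hence $\|V_0\|\le8\sqrt M+4M\le8M$. For complex $z$ with $\max_i|z_i|\le1/(4M)$, it follows that $|R(z)|\le\frac32e^{1/2+1/4}<4$. Thus $|c_\nu|\le4(4M)^{|\nu|}$. There are at most $M^k$ multi-indices of degree $k$, and $\prod_i(\nu_i+1)\le2^{|\nu|}$. Therefore
\[
q\le4\sum_{k\ge3}(8M^2/\ell)^k\le2^{12}M^6/\ell^3,\qquad\text{so that}\qquad2\ell^2q\le M^{-2}.
\]
This gives $q\le1$. It also gives \eqref{eq:Vbounds}, since $\bE[V\mid w]=V_0-2\ell^2qI$ and $\bE[\|V-V_0\|\mid w]\le2\ell^2qM$.

The polynomials $U_k$ are orthonormal for the weight $\frac2\pi\sqrt{1-x^2}$. They satisfy $U_0=1$, $|U_k|\le k+1$ on $[-1,1]$, and $\sum_kU_k(x)u^k=(1-2xu+u^2)^{-1}$ for $|u|<1$. In particular, the density of $\xi$ is a probability density. Integrating out the exponentials gives
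\[
\bE\Big[\exp\sum_iT_i(2\ell\xi_iz_i-\ell^2z_i^2)\ \Big|\ \xi\Big]=\prod_i\frac1{1-2\xi_i\ell z_i+\ell^2z_i^2}=\prod_i\sum_kU_k(\xi_i)(\ell z_i)^k.
\]
When $\nu$ is selected, orthonormality shows that the average over $\xi$ equals $1+\sign(c_\nu)(\ell z)^\nu/\prod_i(\nu_i+1)$. Averaging over the selection gives $1+\sum c_\nu z^\nu=R(z)$. By \eqref{eq:R}, this proves \eqref{eq:mgf}.

Next, $e^{-z^\top N-|z|^2/2}$ is the density of $\cN(-z,I)$ with respect to $\cN(0,I)$. Consequently
\[
\bE e^{z^\top d+z^\top Wz/2}=\bE\Big[e^{-z^\top N-|z|^2/2}\{1+z^\top P\Psi(e+N+z)\}\Big]=1+z^\top P\,\bE\Psi(e+N).
\]
The vector $\Psi(e+N)$ is exchangeable, so its mean is a multiple of $\one$ and the last term vanishes. Finally, $S\le C(1+|N|+\sum_iT_i)$, which gives the exponential moment.
\end{proof}

The next proposition shows that a pair satisfying \eqref{eq:null} is almost undetectable after Gaussian smoothing.

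\begin{proposition}
\label{prop:smooth}
Assume \eqref{eq:null}, and let $\rho=1/(2\Lambda)$, $L>0$ and $\mathcal G=\{S\le\rho L/8\}$. Then $\bP(\mathcal G^c)\le2e^{-cL}$, and for every measurable $f:\real^M\to[0,1]$,
\[
\Big|\bE\Big[\int f\,d\cN(d,LI+W);\mathcal G\Big]-\int f\,d\cN(0,LI)\Big|\le Ce^{-cL}.
\]
\end{proposition}

\begin{proof}
The first claim is Markov's inequality. The left side of the identity in \eqref{eq:null} is holomorphic on the complex ball $|z|<2\rho$, so it equals one on that ball. Define the entire function
\[
\Delta(z)=\bE\big[e^{z^\top d+z^\top Wz/2};\mathcal G\big]-1.
\]
For $|z|\le\rho$ we have $|\Delta(z)|\le\bE[e^{\rho S};\mathcal G^c]\le2e^{-\rho^2L/8}$. For $|z|>\rho$, the exponent has modulus at most $S|z|^2/\rho\le L|z|^2/8$ on $\mathcal G$, so $|\Delta(z)|\le2e^{L|z|^2/8}$. In both cases,
\begin{equation}
\label{eq:Delta}
|\Delta(z)|^2\le4e^{-\rho^2L/4}e^{L|z|^2/2}.
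\end{equation}

Let $h$ be the density of the signed measure $\bE[\cN(d,LI+W);\mathcal G]-\cN(0,LI)$ with respect to $\cN(0,LI)$. It is square integrable, because $d$ is bounded and $\|W\|\le L/16$ on $\mathcal G$. Let $h_\nu$ be its coefficients in the orthonormal Hermite basis. The generating function of the Hermite polynomials gives
\[
\Delta(z)=\int h(x)e^{z^\top x-Lz^\top z/2}\,d\cN(0,LI)(x)=\sum_\nu h_\nu\frac{(\sqrt Lz)^\nu}{\sqrt{\nu!}}.
\]
The monomials $u^\nu/\sqrt{\nu!}$ are orthonormal for the density $\pi^{-M}e^{-|u|^2}$ on $\mathbb C^M$ \citep{bargmann1961}. By \eqref{eq:Delta},
\[
\sum_\nu h_\nu^2=\int|\Delta(u/\sqrt L)|^2\pi^{-M}e^{-|u|^2}du\le2^{M+2}e^{-\rho^2L/4}.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

We also need the matrix Bernstein inequality \citep[Theorem 6.2]{tropp2012}. Let $\Xi_j$ be independent, centered, symmetric $r\times r$ matrices with $\bE\Xi_j^k\preceq\frac{k!}2R_0^{k-2}A_j^2$ for all $k\ge2$. Then
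\begin{equation}
\label{eq:tropp}
\bP\Big(\lambda_{\max}\Big(\sum_j\Xi_j\Big)\ge x\Big)\le r\exp\Big(-\frac{x^2/2}{\|\sum_jA_j^2\|+R_0x}\Big).
\end{equation}
Let $\Theta_j$ be independent symmetric $M\times M$ matrices, indexed by the blocks of a batch, with $\bE e^{\|\Theta_j\|/\Lambda}\le2$. For $\Xi_j=\pm Z_j^\top(\Theta_j-\bE\Theta_j)Z_j$ we have
\[
\bE\Xi_j^k\preceq\bE\|\Theta_j-\bE\Theta_j\|^k\,\|Z_j\|^{2k-2}Z_j^\top Z_j\preceq2\,k!\,(2\Lambda)^k(M/K^2)^{k-1}Z_j^\top Z_j.
\]
So \eqref{eq:tropp} applies with $R_0\le C/K^2$ and $\|\sum A_j^2\|\le C/K^3$. It yields
\begin{equation}
\label{eq:conc}
\bP\Big(\Big\|\sum_jZ_j^\top(\Theta_j-\bE\Theta_j)Z_j\Big\|>\frac1{M^2K}\Big)\le2re^{-cK}.
\end{equation}

In the next two propositions, the batch has $k$ blocks, and its error vectors $e_1,\ldots,e_k$ are independent and each exchangeable. Condition \ref{cond:balance} implies $k\ge1$ and $r\le kM$.

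\begin{proposition}
\label{prop:step}
Assume \eqref{eq:admissible}, and let $b\sim\cN(\theta,sI)$ be independent of the errors in the batch. Then the output law $Q$ of Algorithm \ref{alg:update} satisfies $Q\le_\eta\cN(\theta,s'I)$ with $\eta=Cke^{-cK}$.
\end{proposition}

\begin{proof}
By rescaling, assume $\sigma=1$. Put $u=b-\theta$ and $N=\zeta-Zu$. Then $N$ is standard Gaussian, $w_j=e_j+N_j$, and $\mathrm{Cov}(u,N)=-sZ^\top$. Hence
\[
u=-sZ^\top N+u_\perp,\qquad u_\perp\sim\cN(0,sI-s^2Z^\top Z),
\]
where $u_\perp$ is independent of $N$, of the errors, and of all $(a_j,V_j)$. The pairs $(d_j,W_j)=(a_j-N_j,V_j-I)$ are independent and satisfy \eqref{eq:null}. Define
\[
m_j=s\sum_{i\le j}Z_i^\top d_i,\qquad\Omega_j=s'I+s^2\sum_{i\le j}Z_i^\top W_iZ_i.
\]
Note that $\Omega_k=\mathrm{Cov}(u_\perp)+G$. Thus, given all the pairs and on the event $G\succeq0$, the law of $b'-\theta$ is $\cN(m_k,\Omega_k)$.

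Take $L=50K$. By \eqref{eq:admissible} and $\|Z_j\|^2\le M/K^2$, we have $Ls^2Z_j^\top Z_j\preceq(s/2)I$. Let $\mathcal G_j$ be the event in Proposition \ref{prop:smooth} for block $j$, and put
\[
E_j=\bigcap_{i\le j}\big(\mathcal G_i\cap\{\Omega_{i-1}\succeq(s/2)I\}\big),\qquad Q_j=\bE[\cN(m_j,\Omega_j);E_j].
\]
Then $Q_0=\cN(0,s'I)$. Condition on the first $j-1$ pairs, and suppose that $E_{j-1}$ holds and $\Omega_{j-1}\succeq(s/2)I$. The Markov kernel
\[
x\longmapsto\cN\big(m_{j-1}+sZ_j^\top x,\ \Omega_{j-1}-Ls^2Z_j^\top Z_j\big)
\]
sends $\cN(0,LI)$ to $\cN(m_{j-1},\Omega_{j-1})$. On $\mathcal G_j$, it sends $\cN(d_j,LI+W_j)$ to $\cN(m_j,\Omega_j)$. In particular $Q_j$ is well defined, and Proposition \ref{prop:smooth} gives $Q_j\le_{Ce^{-cK}}Q_{j-1}$. It follows that $Q\le_\eta\cN(\theta,s'I)$ with $\eta=Cke^{-cK}+\bP(E_k^c)$.

It remains to bound $\bP(E_k^c)$. By \eqref{eq:Vbounds}, the matrix $\sum_j\|W_j\|Z_j^\top Z_j$ has mean at most $(18M/K)I$. By \eqref{eq:conc} with $\Theta_j=\|W_j\|I$, its norm is at most $25M/K\le1/(4s)$, except with probability $2re^{-cK}$. On that event, $\Omega_j\succeq(s'-s/4)I\succeq(s/2)I$ for all $j$. Hence $\bP(E_k^c)\le2(k+r)e^{-cK}$.
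\end{proof}

\begin{proposition}
\label{prop:start}
The output law $Q$ of the first step of a coarse run satisfies $Q\le_\eta\cN(\theta,sI)$, with $s=Ke^{4K/M^2}$ and $\eta=Cke^{-cK}$.
\end{proposition}

\begin{proof}
Let $H$ be the projection onto the column space of the stacked $PZ_j$. This stacked matrix has rows of norm at most $2/K$ and Gram matrix at least $I/(2K)$. So $H_{ii}\le8/K$.

Stack the vectors $Pe_j$ into $\bar e$, and the vectors $Pe_j/|Pe_j|$ into $u$, with $0/0=0$. The blocks of $u$ are independent and have norm at most one. By exchangeability they have mean zero. Hoeffding's inequality shows that each coordinate of $Hu$ exceeds $1/(2\sqrt M)$ in absolute value with probability at most $2e^{-K/(64M)}$. Outside these events, every block of $Hu$ has norm at most $1/2$. Since $\hat e=(I-H)\bar e$, we then have
\[
\sum_j|\bar e_j|=u^\top\bar e=u^\top\hat e+(Hu)^\top\bar e\le\sum_j|\hat e_j|+\frac12\sum_j|\bar e_j|.
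\]
If the step does not abstain, it follows that $|b^\circ-\theta|\le\sqrt{2K}\,|\bar e|\le2\sqrt{2K}e^{K/M^2}$. The total variation distance between $\cN(b^\circ,sI)$ and $\cN(\theta,sI)$ is then at most $|b^\circ-\theta|/\sqrt s\le3e^{-K/M^2}$.
\end{proof}

\subsection{Completion of the proof}

Condition on the partition, the randomness used by the pilot, all errors outside the blocks of the main run, and the multiset of errors within each block of the main run. This fixes $\tau$ and all tuning choices. If GREX has already abstained, there is nothing to prove. Otherwise, by Assumption \ref{ass:exch}, the blocks of the main run are independent uniform rearrangements of their multisets.

Proposition \ref{prop:start} applies to the first step. Each later step acts on $b$ through a kernel of mass at most one, because its batch is independent of the past. Proposition \ref{prop:step} and induction show that the output law $Q$ of the final $b$ satisfies
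\[
Q\le_\delta\cN(\theta,\tau^2I),\qquad\delta=Cne^{-cK},
\]
since the total number of blocks is at most $n$. Line 6 of Algorithm \ref{alg:grex} sends $\cN(\theta,\tau^2I)$ to $\cN(\Gamma\theta,\tau^2I_n)$, and $\Gamma\theta=\bar X\beta$. Averaging over the conditioning proves the theorem. \qed

\section{Discussion}

Under exchangeability alone, and for any fixed design, normal-theory error guarantees can be recovered up to an exponentially small additive term. With i.i.d.\ errors as in Theorem \ref{thm:eff} and $p\log^2n=o(n)$, the asymptotic cost is the down-weighting of a vanishing fraction of the rows. In this regime, a method developed for the Gaussian linear model does not need its own permutation argument.

GREX does not replace PALMRT in studies with a hundred observations. PALMRT is simple and can have power once $n>2p$. Our constants are far too large for such sample sizes, which is why we report no numerical experiments. The output of GREX also depends on auxiliary randomness. A version with practical constants would be valuable.

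A logarithmic gap remains between Theorems \ref{thm:eff} and \ref{thm:lower}. One logarithm in our condition comes from matrix concentration within a batch. The other comes from the number of batches needed to remove the initial noise. We do not know whether a better start would make $p\log n=o(n)$ sufficient for all fixed designs while keeping validity under every exchangeable law.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:weights}}
\label{app:weights}

Let $u_i=(1,x_i^\top)^\top$ and $\eta>0$, and put $A(t)=\eta I+\sum_ie^{-t_i}u_iu_i^\top$. The function $\log\det A(t)+K^{-2}\sum_it_i$ attains its minimum on $[0,\infty)^n$. At a minimizer, $h_i=e^{-t_i}u_i^\top A(t)^{-1}u_i\le K^{-2}$, with equality whenever $t_i>0$. Since $\sum_ih_i\le p+1$, at most $(p+1)K^2$ of the $t_i$ are positive. With $v_i^2=e^{-t_i}$, the bound on $h_i$ reads
\[
v_i^2u_iu_i^\top\preceq K^{-2}\Big(\eta I+\sum_kv_k^2u_ku_k^\top\Big).
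\]
Let $\eta\to0$ along a sequence on which $v$ converges and $\{i:v_i<1\}$ is constant. The limiting inequality is the required leverage bound. \qed

\subsection{Proof of Theorem \ref{thm:eff}}

In Steps 1--4, $M$ is fixed. The probability bounds in these steps depend only on $(n,p,K,M)$, and not on $X$, $\beta$ or $F$.

\paragraph{Step 1: Condition \ref{cond:balance} holds with probability tending to one.}
We use \citet[Corollary 10.3]{mackey2014}. Let $(A_{ik})_{i,k\le J}$ be symmetric $r\times r$ matrices with sum zero and norms at most $R_0$, and let $\pi$ be a uniform permutation. Then
\[
\bP\Big(\lambda_{\max}\Big(\sum_iA_{i\pi(i)}\Big)\ge x\Big)\le r\exp\Big(-\frac{x^2}{12J^{-1}\|\sum_{i,k}A_{ik}^2\|+4\sqrt2R_0x}\Big).
\]

Let $n_0=o(n)$ be the number of weights below one. Let $S_l$ be the set of rows in position $l$ of their block. Given $S_1,\ldots,S_M$, the blocks match $S_l$ to $S_{l'}$ uniformly at random, for each $l\ne l'$. Consider the sum over matched pairs $(i,k)$ of either of the arrays
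\[
A_{ik}=\gamma_i\gamma_k^\top+\gamma_k\gamma_i^\top\qquad\text{or}\qquad A_{ik}=1\{v_k<1\}\gamma_i\gamma_i^\top.
\]
Both satisfy $\|A_{ik}\|\le2/K^2$ and $A_{ik}^2\preceq(2/K^2)(\gamma_i\gamma_i^\top+\gamma_k\gamma_k^\top)$. After centering, the norm bound and the variance term $J^{-1}\|\sum A_{ik}^2\|$ are therefore at most $4/K^2$. So each sum differs in norm by $o_P(1)$ from its conditional mean $J^{-1}\sum_{i\in S_l,k\in S_{l'}}A_{ik}$.

For the second array, this mean has norm at most $n_0/J=o(1)$. For the first, it has norm at most $2|\sum_{S_l}\gamma_i|\,|\sum_{S_{l'}}\gamma_k|/J$. By \eqref{eq:normalized}, $|\sum_i\gamma_i|^2=|\Gamma^\top(\one-v)|^2\le n_0$. Since $S_l$ is a simple random sample, $\bE|\sum_{S_l}\gamma_i|^2\le n_0+r=o(n)$. Hence both kinds of sums are $o_P(1)$.

Let $Z_j'$ have rows $\gamma_i^\top$, $i\in B_j$. The ignored rows contribute at most $M/K^2$ to $\sum_i\gamma_i\gamma_i^\top$. The first kind of sum thus gives $\sum_{j\le J}Z_j'^\top PZ_j'=(1-1/M)I+o_P(1)$. Row $i$ of $Z_j'-Z_j$ is $\gamma_i^\top$ times a number in $[0,1]$, and it vanishes unless another row of the block has weight below one. The second kind of sum thus gives $\sum_{j\le J}(Z_j'-Z_j)^\top(Z_j'-Z_j)=o_P(1)$. Consequently
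\[
\sum_{j\le J}Z_j^\top PZ_j=(1-1/M)I+o_P(1),\qquad\sum_{j\le J}Z_j^\top Z_j\preceq I.
\]

Now assign the blocks to batches. Apply \eqref{eq:tropp} with $R_0=M/K^2$ and variance term at most $M/K^3$. Except with probability $4Kre^{-cK}$, both sums in every batch are within $1/(2MK)$ of $1/K$ times their totals. By Chernoff's bound, the requirement on the number of rows fails with probability at most $Ke^{-cn/K}$. Both bounds tend to zero.

\paragraph{Step 2: when an update succeeds.}
Suppose that the errors are i.i.d.\ and that the input to an update is exactly Gaussian. Then each $w_j$ has i.i.d.\ coordinates. By symmetry, the matrix $V_0$ of block $j$ has mean $\cJ_jP$ for a scalar $\cJ_j$. Suppose that $\cJ=\min_j\cJ_j$ satisfies
\begin{equation}
\label{eq:success}
\sigma^2(t'-t)\le(1-2/M)\cJ-3/M^2.
\end{equation}
This forces $\cJ>0$. By \eqref{eq:Vbounds}, Condition \ref{cond:balance} and \eqref{eq:conc} with $\Theta_j=W_j$, except with probability $2re^{-cK}$,
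\[
\sum_jZ_j^\top V_jZ_j\succeq\frac{(1-2/M)\cJ-3/M^2}{K}I\succeq\sigma^2\Big(\frac1{s'}-\frac1s\Big)I\succeq\frac{\sigma^2(s-s')}{s^2}I.
\]
This says that $G\succeq0$. By Section \ref{sec:proof}, the actual input law is bounded by the Gaussian one up to $\delta$. So the total probability of abstaining at updates that satisfy \eqref{eq:success} is at most $K(2re^{-cK}+\delta)=o(1)$.

\paragraph{Step 3: coarse updates.}
Let $\chi$ be the characteristic function of $F$, and write $w=w_j$. The mean Jacobian of $\Psi^\circ$ is
\[
\bE\cos(w_1-w_2)\,P=e^{-1}|\chi(\omega_j/\sigma)|^2P.
\]
The incidence matrix of the complete graph has squared norm $M$, so $|\Psi^\circ(w)|^2\le M^{-1}\sum_{i<k}\sin^2(w_i-w_k)$. Each term has mean at most $1/2$, because $\bE\cos2(w_i-w_k)\ge0$. The matrix $\bE\Psi^\circ\Psi^{\circ\top}$ is a multiple of $P$, and taking traces shows that it is at most $P/4$. Hence
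\[
\cJ_j\ge2e^{-1}|\chi(\omega_j/\sigma)|^2-1/4.
\]
Here $\omega_j/\sigma\le M^{-1/2}$. For $M$ above a threshold depending only on $F$, we get $\cJ_j\ge0.45$. Since $\sigma^2(t'-t)=1/4$, every coarse update then satisfies \eqref{eq:success}, provided also that $M\ge8$.

\paragraph{Step 4: accuracy of the tuning.}
The pilot ends with $s\le K$, and Section \ref{sec:proof} applies to it as well. So, except with probability $\delta+2/n$, either GREX abstains before line 3 or
\[
\max_i|\gamma_i^\top(b^{\rm p}-\theta)|\le2\sqrt{\log n/K}=o(1).
\]
In the latter case, the tuning residuals equal $\eps_i+\mu+o(1)$ uniformly in $i$. There are at least $n/(2K)\gg\log n$ of them.

For $\phi\in\mathcal D_M$, the quantity $\cI(\phi;\omega(W-\hat\mu)+g_0/\sqrt M)$ is a polynomial of degree at most two in the values of the characteristic function of $W$ at points $\omega u$. Here $u$ ranges over a finite set depending only on $M$, and the coefficients are bounded by $C$ whatever $\hat\mu$ is. Apply Hoeffding's inequality to the empirical characteristic function, with a union bound over the at most $n+1$ values of $\omega$. Outside an event of probability $o(1)$, each criterion in line 3 is within $1/M$ of
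\begin{equation}
\label{eq:true}
\cI\big(\phi;\ \omega(\eps+\mu-\hat\mu)+g_0/\sqrt M\big),\qquad\eps\sim F,
\end{equation}
where $\hat\mu$ is held fixed. In line 5, $\cJ_j/\sigma^2$ equals \eqref{eq:true} at $\phi=\phi^{\omega_j}$ and $\omega=\omega_j$. Since $\sigma^2=1/M$, the definition of $\lambda$ gives \eqref{eq:success} for all these updates whenever $\lambda>0$.

\paragraph{Step 5: conclusion.}
By a diagonal argument, choose $M=M_n\to\infty$ so slowly that the error terms in Steps 1, 2 and 4 still vanish, and so that, for large $n$,
\[
\delta\le n^{-M},\qquad K\ge M^3\log n,\qquad K_0/K\to0.
\]
This choice involves only $(p_n,K_n)$. Together with Lemma \ref{lem:weights}, it gives (i).

In the first step of a coarse run, $\sum_j|\hat e_j|\le n\max_i|\eps_i|$, while the threshold is at least $n^M$. By the moment assumption, the probability of abstaining there tends to zero. Step 3 applies for all large $n$. Both coarse runs therefore succeed with probability tending to one. Also, $1/\tau^2=\lambda(1-o(1))+o(1)$. Since $I(F)>0$, part (ii) follows once we show that $\lambda\to I(F)$ in probability.

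For the upper bound, suppose that $I(F)<\infty$, and take $\omega=1$. Let $W$ be the variable in \eqref{eq:true}. Integration by parts and the Cauchy--Schwarz inequality give $\bE\phi'(W)\le\{I(F)\Var\phi(W)\}^{1/2}$. Hence $\cI(\phi;W)\le I(F)$, and $\lambda\le I(F)$ on the event of Step 4.

For the lower bound, we use \citet[Theorem 4.2]{huber2009}. It states that the Fisher information of any real random variable $W$ is the supremum of $\{\bE\phi'(W)\}^2/\bE\phi(W)^2$ over compactly supported $C^1$ functions with $\bE\phi(W)^2>0$. After rescaling $\phi$, the supremum of $\cI(\phi;W)$ over these functions is at least the Fisher information. The same holds over the list $\phi_1,\phi_2,\ldots$. To see this, periodize $\phi$ with period $2\pi k$ for a large integer $k$, take a Fej\'er mean, and round its coefficients. This approximates $\phi$ and $\phi'$ boundedly and pointwise.

Fix $I_0<I(F)$. There is $T$, depending only on $F$, such that $|\hat\mu-\mu|\le T$ with probability tending to one. For $(\omega,h)\in[0,1]\times[-T,T]$, the variable $\omega(\eps+h)$ has Fisher information $I(F)/\omega^2\ge I(F)$, which is infinite at $\omega=0$. So some $\phi_k$ has $\cI(\phi_k;\omega(\eps+h))>I_0$. The map $(\omega,h,\sigma)\mapsto\cI(\phi_k;\omega(\eps+h)+\sigma g_0)$ is continuous. By compactness, finitely many $\phi_k$ achieve this inequality for all $(\omega,h)$ and all small $\sigma$. They all belong to $\mathcal D_M$ for large $M$. Step 4 then gives $\min_\omega\hat\cI_\omega\ge I_0-1/M$ with probability tending to one. As $I_0$ was arbitrary, $\lambda\to I(F)$. \qed

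\subsection{Proof of Theorem \ref{thm:lower}}

Let $B(t)=t-\log(1+t)$. The ratio $2B(t)/t^2=\int_0^12u(1+tu)^{-1}du$ is decreasing and less than one for $t>0$. Let $\kappa<1$ be its value at $t=\sqrt{2/A}$. Choose $1<\tau_0<\tau_1$ with $\kappa\tau_1^2<1$, and put $t=\tau_1\sqrt{2\log p/m}$. Then $t\ge\sqrt{2/A}$, so $mB(t)\le\kappa\tau_1^2\log p$.

Draw $\beta$ uniformly from $\{-t,t\}^p$. There is a set $\mathcal S$ of at least $p/2$ columns in each of which only $o(m)$ supporting rows have weight below one, uniformly over $\mathcal S$. Consider the task of recovering the signs of all $\beta_k$ with $k\in\mathcal S$.

Under $\cN(\bar X\beta,\tau_0^2I)$, use only rows of weight one. Estimate $\beta_k$ by half the difference between the mean responses of its two groups. This estimate is Gaussian with mean $\beta_k$ and variance $\tau_0^2(1+o(1))/m$. Its sign is wrong with probability at most $p^{-\tau_1^2/\tau_0^2+o(1)}$. So all signs are recovered with probability tending to one.

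In the Laplace model, the data on $\beta_k$ amount to $m$ observations from the Laplace density centered at $\beta_k$, independently across $k$. Let $f_\pm$ be the Laplace densities centered at $\pm t$. Then $\int\sqrt{f_+f_-}=(1+t)e^{-t}=e^{-B(t)}$. Let $\bE_*$ refer to $m$ independent draws from the density proportional to $\sqrt{f_+f_-}$, and let $\mathcal L$ be the log-likelihood ratio. Under $\bE_*$, it is a sum of $m$ independent symmetric terms bounded by $2t$, so $\bE_*|\mathcal L|\le2t\sqrt m$. By Jensen's inequality, the Bayes error for one sign is
\[
\frac12\int\min(f_+^{\otimes m},f_-^{\otimes m})=\frac12e^{-mB(t)}\,\bE_*e^{-|\mathcal L|/2}\ge\frac12e^{-mB(t)-t\sqrt m}\ge p^{-\kappa\tau_1^2-o(1)}.
\]
The posterior is a product measure. So any rule based on $y$ recovers all the signs with probability at most $(1-p^{-\kappa\tau_1^2-o(1)})^{p/2}\to0$. This applies in particular to the Gaussian rule evaluated at $\tilde y$. The difference between its two success probabilities tends to one, and it is at most the supremum of the total variation distances. \qed

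\end{document}
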